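# The cost of degree normalization in regression on noisy network-linked data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In subspace regression for network-linked data, the individual effects lie in a leading eigenspace of a matrix built from unobserved edge probabilities. We show that the choice of this matrix decides how well the regression coefficients can be estimated. For the normalized Laplacian and three or more eigenvectors, we determine the minimax risk up to powers of $\log n$, from bounded degree to dense networks. Its exponent is the value of an obstacle problem in the complex plane. Root-$n$ estimation has a sharp threshold at minimum expected degree $c_*\log n$, where $0<c_*\le 1/8$ depends only on the permitted ratio between degrees. At bounded degree, no estimator attains a polynomial rate, even under a degree-corrected block model. The barrier disappears if the Laplacian is unnormalized, if the expected degrees are known, or if a nondegenerate effect uses only two random-walk eigenvectors.

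*Keywords:* Network-linked data; Normalized Laplacian; Minimax estimation; Phase transition; Random networks

## 1 Introduction

Many data sets record covariates and a response for each of $n$ units, together with a network among them. Linked units often resemble each other for reasons that the covariates do not capture. A regression model then needs an individual effect for each node, restricted in some way by the network (Li, Levina and Zhu, 2019).

Le and Li (2022) proposed a restriction that allows for network noise. They treat the adjacency matrix as a perturbation of an unobserved matrix $P$, and place the individual effects in the span of the $K$ leading eigenvectors of $P$. Without a network model, their inference requires degrees somewhat larger than $\sqrt n$, and they show that their estimator can fail at degree $\sqrt n$. They also suggest using other matrices built from $P$, and develop one example: the Laplacian $D-P$, where $D$ contains the expected degrees.

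The spectral embeddings that motivate their model, however, normalize by degree (Shi and Malik, 2000; Ng, Jordan and Weiss, 2001). This paper asks whether that normalization has a statistical cost. If the effects lie in a leading eigenspace of $D^{-1}P$ or $D^{-1/2}PD^{-1/2}$, can the coefficients be estimated as accurately as for $D-P$?

In sparse networks they cannot. For $K\ge3$ we prove upper and lower bounds that match up to logarithmic factors, and locate the exact degree threshold for root-$n$ estimation. The lower bound applies to all estimators. The upper bound allows $P$ to have full rank. Table 1 summarizes the results.

**Table 1.** Minimax error for the regression coefficients. Here $d$ is the lower bound on expected degrees, and $g_\kappa$ and $c_*$ are defined in Proposition 2.

| Matrix defining the effects | Error at bounded $d$ | Root-$n$ estimation |
|---|---|---|
| $D-P$, any $K$ | $O(n^{-1/2})$ | every $d\ge1$ |
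| $D^{-1}P$, any $K$, with $D$ known | $O(n^{-1/2})$ | every $d\ge1$ |
| $D^{-1}P$, $K=2$, nondegenerate effect | $O(n^{-1/2})$ | every $d\ge1$ |
| $D^{-1}P$ or $D^{-1/2}PD^{-1/2}$, $K\ge3$ | $n^{-(g_\kappa+o(1))/\log\log n}$ | threshold at $d=c_*\log n$ |

Several recent papers study regression under network noise. Wang, Le and Li (2024) extend the subspace model to generalized linear models under a similar perturbation condition. Cai (2026) analyzes the bias of least squares on centrality measures. Li, Chakraborty and Lunde (2025) correct this type of bias for subgraph counts, and need only a diverging degree when the subgraphs are trees. Degree normalization appears in two autoregressive models. Zhang, Ye and Huang (2026) use $D^{-1}P$ under a latent space model and obtain a root-$n$ limit when $d\gg\sqrt n$. Li and Lunde (2026) normalize the observed network and assume $d\ge C\log n$. These results concern particular procedures. To our knowledge, the minimax cost of normalization has not been determined.

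Our analysis draws on work about Poisson mixtures. Wu and Yang (2019) estimate unseen mass by polynomial approximation. Polyanskiy and Wu (2019) combine convex duality with complex analysis, and our lower bound follows their duality approach. Closest to our bounded-degree case, Ali (2026) finds sharp logarithmic asymptotics for a ratio functional of a bivariate Poisson mixture by approximating $1/t$ on a fixed interval. In our problem the interval may grow with $n$, and the target is defined implicitly through an eigenspace. We must therefore show that inverse degrees cannot be avoided, and that products of them cost no more than a single one.

Section 2 gives the model and the estimator, Section 3 states the results, and Section 4 discusses their scope. Proofs are in the appendices.

## 2 Network regression model

We write $\ell=\log n$ and use $\|\cdot\|$ for the Euclidean and spectral norms. The symbol $\mathbb E_t$ denotes expectation under the Poisson law $q_t(k)=e^{-t}t^k/k!$. Positive constants $c,C$ may change from line to line. They depend only on the fixed parameters $K,p,\kappa,\rho,\sigma$ below, and $n$ is assumed sufficiently large in terms of these parameters.

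### 2.1 Regression with degree-normalized network effects

Let $P$ be a symmetric $n\times n$ matrix. We observe an undirected network without loops, with independent edges $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ for $i<j$. Set
$$D_i=\sum_{j=1}^nP_{ij},\qquad D=\mathrm{diag}(D_1,\dots,D_n),\qquad M=D^{-1}P.$$
The matrix $M$ is self-adjoint for the inner product $\langle f,f'\rangle=f^TDf'/(nd)$. Its eigenvalues satisfy $1=\lambda_1\ge\dots\ge\lambda_n\ge-1$. Let $S_K(M)$ be the span of its $K$ leading right eigenvectors.

We also observe a fixed design $X\in\mathbb R^{n\times p}$ and a response
$$Y=\mu+\epsilon,\qquad \mu=X\beta+\alpha,\qquad \alpha\in S_K(M),\tag{1}$$
where $\epsilon\sim N(0,\sigma^2I)$ is independent of $A$. Since $\mathbf 1\in S_K(M)$, the intercept is part of $\alpha$. Fix $\kappa>1$ and $0<\rho<1$, and let $1\le d\le\rho n$.

**Assumption 1 (Degrees).** For all $i,j$, we have $d\le D_i\le\kappa d$ and $0\le P_{ij}\le d/(\rho n)$.

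**Assumption 2 (Eigenvalue gap).** $\lambda_K-\lambda_{K+1}\ge\rho$.

**Assumption 3 (Scale and separation).** The entries of $X$, $\beta$ and $\alpha$ are at most $1/\rho$ in absolute value, and
$$\mathrm{dist}(X\omega,S_K(M))\ge\rho\sqrt n\,\|\omega\|\qquad\text{for all }\omega\in\mathbb R^p.$$

These are counterparts of the eigenvalue gap, scale and principal angle conditions of Le and Li (2022). Let $\Theta$ be the set of all $(X,P,\beta,\alpha)$ that satisfy (1) and the three assumptions. The minimax risk is
$$R_n(d)=\inf_{\hat\beta}\sup_\Theta\mathbb E\|\hat\beta-\beta\|.$$
Estimators are functions of $(X,Y,A)$, possibly randomized, and may use $d$ and the fixed parameters. We call the effect *nondegenerate* if $\mathrm{dist}(\alpha,\mathrm{span}\,\mathbf 1)\ge\rho\sqrt n$.

### 2.2 Estimation method

Put $V=(X,\mu)$ and define
$$\Gamma_k=\frac1{nd}X^TDM^kV,\qquad 0\le k\le2K.$$

**Proposition 1 (Stable identification).** *Any two elements of $\Theta$ with the same $X$ satisfy*
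$$\|\beta-\beta'\|\le C\max_{0\le k\le2K}\|\Gamma_k-\Gamma_k'\|.$$

The proof uses an annihilating polynomial, as in Prony's method and the moment comparisons of Wu and Yang (2020). Powers of the network matrix serve as instruments, as in Bramoullé, Djebbari and Fortin (2009).

Let $x_i^T$ and $v_i^T$ be the rows of $X$ and $V$. For $k\ge1$,
$$\Gamma_k=\frac1{nd^k}\sum_{i_0,\dots,i_k}x_{i_0}v_{i_k}^T\prod_{j=1}^kP_{i_{j-1}i_j}\prod_{j=1}^{k-1}\frac d{D_{i_j}}.\tag{2}$$
Without the last product, this could be estimated by counting paths (Bickel, Chen and Levina, 2011). The difficulty lies in the inverse degrees.

For any finitely supported sequence $H$ with $H(0)=1$,
$$\mathbb E_t\frac{1-H(N+1)}{N+1}=\frac{1-\mathbb E_tH(N)}t.$$
We therefore seek an $H$ with small mean and controlled variance. Given $b\in[d/2,d]$ and $s\ge0$, let $H_s$ solve the convex program
$$\min_H\ \max_{b\le t\le\kappa b}\Big\{|\mathbb E_tH|+e^{-s}(\mathbb E_tH^2)^{1/2}\Big\},\qquad H(0)=1,\quad H(k)=0\ \text{ for }k>\ell^2.\tag{3}$$
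If $d>\ell$, simply take $H_s=1_{\{0\}}$. Define
$$h_s(k)=b\,\frac{1-H_s(k+1)}{k+1},\qquad \Delta_0=h_0,\qquad\Delta_s=h_s-h_{s-1}\quad(s\ge1).$$

**Algorithm 1 (Weighted path estimation).** Choose $\eta\in(0,1/2]$. Set $b=(1-\eta)d$, $L=\lceil\ell/2\rceil$ and $\hat v_i=(x_i^T,Y_i)^T$.

1. Put each node into a set $U$ independently with probability $\eta$. For $i\in U$, let $N_i=\sum_{j\notin U}A_{ij}$.
2. For functions $w_1,\dots,w_{k-1}$, form the following sum over distinct $i_0,\dots,i_k\in U$:
$$T_k(w_1,\dots,w_{k-1})=\frac1{nd^k\eta^{k+1}}\sum x_{i_0}\hat v_{i_k}^T\prod_{j=1}^kA_{i_{j-1}i_j}\prod_{j=1}^{k-1}w_j(N_{i_j}).$$
3. Set $\hat\Gamma_0=(nd)^{-1}\sum_{i\ne j}A_{ij}x_i\hat v_i^T$. For $1\le k\le 2K$, the *single-level* version uses $\hat\Gamma_k=T_k(h_L,\dots,h_L)$. The *multilevel* version uses
$$\hat\Gamma_k=\sum_{s_1+\dots+s_{k-1}\le L}T_k(\Delta_{s_1},\dots,\Delta_{s_{k-1}}),$$
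where the $s_j$ are nonnegative integers.
4. Among elements of $\Theta$ with the observed $X$, choose one that minimizes $\max_k\|\Gamma_k-\hat\Gamma_k\|$ to within $1/n$. Return its coefficient vector.

The multilevel version uses Smolyak's (1963) truncation of a product expansion. It makes all the inverse degrees on a path share one variance budget.

## 3 Minimax theory under random network models

### 3.1 The minimax rate

For $z\in\mathbb C$ and $s\ge0$, define
$$Q(z)=\min_{1\le t\le\kappa}\frac{|z-t|^2}{2t},$$
$$\Phi(s)=\sup\big\{u(0):\ u\text{ is subharmonic on }\mathbb C,\ \ u\le0\text{ on }[1,\kappa],\ \ u\le s+Q\text{ on }\mathbb C\big\}.\tag{4}$$
The function $\Phi$ depends only on $\kappa$. In the proofs, the constraint on $[1,\kappa]$ corresponds to bias and the obstacle $s+Q$ corresponds to variance.

**Proposition 2 (The exponent).** *The function $\Phi$ is nondecreasing, concave and $1$-Lipschitz, with $\Phi(0)=1/2$. As $s\to\infty$,*
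$$\Phi(s)\sim\frac{2g_\kappa s}{\log s},\qquad g_\kappa=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$
*The function $E(a)=a\,\Phi(1/(2a))$ is continuous and strictly increasing, with $E(0+)=0$. The equation $E(c_*)=1/2$ has a unique solution, and $0<c_*\le1/8$.*

**Theorem 1 (Minimax rate).** *Let $K\ge3$, $p\ge1$, $\kappa>1$ and $\sigma>0$, and let $\rho$ be sufficiently small in terms of these. Put*
$$\psi_n=\exp\Big\{-d\,\Phi\Big(\frac{\log n}{2d}\Big)\Big\}.$$
*Uniformly over $1\le d\le\rho n$,*
$$c\big(n^{-1/2}+\ell^{-3/2}\psi_n\big)\ \le\ R_n(d)\ \le\ \ell^C\big(n^{-1/2}+\psi_n\big).$$
*Moreover, every estimator has error at least the left-hand side with probability at least $1/3$ at some element of $\Theta$. That element can be taken to have a nondegenerate effect and to follow a degree-corrected block model with $2^{K+p-2}+3$ blocks.*

Thus the exponent is the same for every $K\ge3$. Restricting $P$ to a block model with that many blocks does not improve it.

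### 3.2 The phase transition

**Theorem 2 (Sharp degree threshold).** *Under the conditions of Theorem 1, the following hold.*

*(i) If $1\le d=o(\log n)$, then*
$$R_n(d)=\exp\Big\{-(g_\kappa+o(1))\frac{\log n}{\log(\log n/d)}\Big\}.$$

*(ii) If $d/\log n\to a\in(0,c_*)$, then $R_n(d)=n^{-E(a)+o(1)}$, where $E(a)<1/2$.*

*(iii) If $d\ge(c_*+\varepsilon)\log n$ for a fixed $\varepsilon>0$, then $cn^{-1/2}\le R_n(d)\le C_\varepsilon n^{-1/2}$.*

Above the threshold, Markov's inequality gives uniformly valid confidence balls of radius $O(n^{-1/2})$. Below it, Theorem 1 rules out such balls at the 95% level.

The threshold lies well below the connectivity threshold $\log n$. It also lies below $\frac12\log n$, where the relative bias $e^{-d}$ of the simple weight $1/(N+1)$ reaches $n^{-1/2}$. For instance, root-$n$ estimation is possible at $d=\frac17\log n$, when about $n^{6/7}$ nodes can be isolated.

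**Theorem 3 (Symmetric normalization).** *Theorems 1 and 2 hold, with the same $\Phi$ and $c_*$, if $S_K(M)$ is replaced throughout by the leading eigenspace of $D^{-1/2}PD^{-1/2}$.*

### 3.3 Settings without a barrier

**Proposition 3 (Root-$n$ estimation at bounded degree).** *The minimax risk is at most $Cn^{-1/2}$ for all $1\le d\le\rho n$ in each of the following cases.*

*(i) $K=2$ and the effect is nondegenerate.*

*(ii) The numbers $D_1,\dots,D_n$ are given.*

*(iii) $M$ is replaced throughout by $(P-D)/d$, as in the Laplacian model of Le and Li (2022).*

Paths of length two pass through a node of expected degree $t$ at a rate proportional to $t^2$, whereas the random walk visits it at a rate proportional to $t$. Converting one rate into the other requires $1/t$. With two eigenvectors, one of which is constant, a single step of the walk identifies $\beta$ and no conversion is needed. With three, the lower bound shows that the conversion cannot be avoided.

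## 4 Conclusion

Normalizing by unknown expected degrees can turn a root-$n$ regression problem into one with no polynomial rate. The loss persists up to degree $c_*\log n$, and its size is given by (4).

These are worst-case results. In the hardest examples the covariates are constant on network blocks, and particular designs can be much easier. We do not claim that the last step of Algorithm 1 is computationally efficient, and we have not derived a limiting distribution. The logarithmic factors in Theorem 1, a closed form for $c_*$, and the cases $K\le2$ not covered above remain open.

## Appendix A. Basic tools

We use the rescaled functions
$$\phi_b(s)=b\,\Phi(s/b),\qquad Q_b(z)=b\,Q(z/b)=\min_{b\le t\le\kappa b}\frac{|z-t|^2}{2t}.$$
Call a subharmonic function $u$ on $\mathbb C$ *$(b,s)$-admissible* if $u\le0$ on $[b,\kappa b]$ and $u\le s+Q_b$ everywhere. Then $\phi_b(s)$ is the supremum of $u(0)$ over such functions, and $\psi_n=e^{-\phi_d(\ell/2)}$.

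*Proof of Proposition 1.* By symmetry, assume $\lambda_{K+1}\le\lambda'_{K+1}$. Let
$$\chi(t)=\prod_{i=1}^K(\lambda_i-t)(\lambda_i'-t)=\sum_{k=0}^{2K}\chi_kt^k,\qquad\theta'=(-\beta'^T,1)^T.$$
The coefficients $\chi_k$ are bounded. We have $V'\theta'=\alpha'$ and $V\theta'=X(\beta-\beta')+\alpha$. Since $\chi(M)\alpha=\chi(M')\alpha'=0$,
$$\sum_k\chi_k(\Gamma_k-\Gamma_k')\theta'=\frac1{nd}X^TD\chi(M)X\,(\beta-\beta').$$
Now $\chi(\lambda_j)=0$ for $j\le K$, and $\chi(\lambda_j)\ge\rho^{2K}$ for $j>K$. Because $D_i\ge d$, Assumption 3 gives
$$\langle X\omega,\chi(M)X\omega\rangle\ge\rho^{2K+2}\|\omega\|^2.$$
Hence the matrix multiplying $\beta-\beta'$ has a bounded inverse. ∎

*Proof of Proposition 2.* Monotonicity is immediate. Convex combinations of admissible functions give concavity, and subtracting a positive constant gives the Lipschitz bound. The function $|z-t|^2/(2t)$ is jointly convex, so $Q$ is convex and hence subharmonic. It vanishes on $[1,\kappa]$, so $\Phi(0)=Q(0)=1/2$.

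Let $G$ be the Green function of $\mathbb C\setminus[1,\kappa]$ with pole at infinity:
$$G(z)=\log\big|w+\sqrt{w^2-1}\big|\ge0,\qquad w=\frac{2z-1-\kappa}{\kappa-1}.$$
It is subharmonic, vanishes on $[1,\kappa]$, and satisfies $G(0)=g_\kappa$ and $G(z)\le C\,\mathrm{dist}(z,[1,\kappa])^{1/2}$. On the ellipse $\{G=r\}$ we have $Q\le Ce^{2r}$. By the maximum principle, every $(1,s)$-admissible $u$ satisfies
$$u\le\frac{s+Ce^{2r}}r\,G\qquad\text{on }\{G\le r\}.\tag{5}$$
Taking $e^{2r}=s/\log s$ gives $\Phi(s)\le(2+o(1))g_\kappa s/\log s$.

Conversely, $G\le C+\frac12\log(1+Q)$. For $m\ge2$ this implies
$$mG\le Cm+\frac m2\log\frac m2+Q.$$
With $m=2s/\log s$ and $s$ large, the right-hand side is at most $s+Q$. So $mG$ is admissible, which proves the asymptotic formula.

Concavity and $\Phi(0)>0$ make $\Phi(s)/s$ strictly decreasing, and its limits at $0$ and $\infty$ are $\infty$ and $0$. This gives the claims about $E$ and the existence and uniqueness of $c_*$.

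Finally, $y(z)=|\mathrm{Re}\sqrt{1-z}|$ is subharmonic and vanishes on $[1,\infty)$. Since $Q(z)\ge|z|-\mathrm{Re}\,z$,
$$4y\le2+2y^2=3+|1-z|-\mathrm{Re}\,z\le4+Q.$$
Thus $\Phi(4)\ge4y(0)=4$, so $E(1/8)\ge1/2$. ∎

**Lemma 1 (Tree sums).** *Let $\mathcal T$ be a tree on $\{0,\dots,k\}$, where $k\le2K$, and let $U\subseteq\{1,\dots,n\}$ be fixed. Suppose that the variables $B_{ij}=B_{ji}\in[0,1]$, for $i<j$ in $U$, and the vectors $(w_0(i),\dots,w_k(i))$, for $i\in U$, are mutually independent. If $\mathbb EB_{ij}\le d/(\rho n)$ and $\mathbb Ew_j(i)^2\le m_j^2$, then*
$$\mathrm{Var}\Big(\frac1{nd^k}\sum_{\substack{i_0,\dots,i_k\in U\\ \text{distinct}}}\ \prod_{\{j,j'\}\in\mathcal T}B_{i_ji_{j'}}\prod_{j=0}^kw_j(i_j)\Big)\le\frac Cn\prod_{j=0}^km_j^2.$$

*Proof.* Summands with disjoint node sets are independent. Otherwise the union of the two trees is connected, with $r\le2k$ distinct edges and at most $r+1$ nodes. Each node carries at most two weights. By Cauchy–Schwarz, the covariance is at most $2(d/(\rho n))^r\prod_jm_j^2$ in absolute value.

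There are boundedly many overlap patterns, each realized at most $n^{r+1}$ times. Since $d\ge1$, the covariances sum to at most $Cnd^{2k}\prod_jm_j^2$. Divide by $n^2d^{2k}$. ∎

When $B=P$ and the weights are bounded, allowing repeated indices changes such a normalized sum by $O(1/n)$.

## Appendix B. Estimating inverse degrees

We use the one-dimensional case of the theorem of Ohsawa and Takegoshi (1987). There is an absolute constant $C_0$ with the following property. If $u$ is subharmonic on $\{|z|<R\}$ and $u(0)>-\infty$, then some holomorphic $F$ on that disc satisfies
$$F(0)=1,\qquad\int_{|z|<R}|F|^2e^{-2u}\le C_0R^2e^{-2u(0)},\tag{6}$$
where the integral is with respect to area. Its use to replace a subharmonic function by the logarithm of a holomorphic one follows Demailly (1992).

**Lemma 2 (Value of the convex program).** *If $1/2\le b\le\ell$ and $0\le s\le\ell$, the minimum in (3) is at most $\ell^Ce^{-\phi_b(s)}$.*

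*Proof.* Write $\phi=\phi_b(s)$. Choose a $(b,s)$-admissible $u$ with $u(0)\ge\phi-1$, and apply (6) with $R=\ell^2$. For $|z|\le R-1$, the mean value inequality on a disc of radius $\ell^{-2}$ gives
$$|F(z)|\le C\ell^4e^{-\phi}\exp\Big\{\sup_{|z'-z|\le\ell^{-2}}u(z')\Big\}.$$

If $z\in[b,\kappa b]$, the rescaled form of (5) with $r=1$ gives $u(z')\le(s+Cb)G(z'/b)\le C$. For general $z$, the supremum is at most $s+Q_b(z)+C$, because $Q_b$ is $C\ell^2$-Lipschitz on the disc. Consequently, for $t\in[b,\kappa b]$ and $|z|\le R-1$,
$$|F(t)|\le C\ell^4e^{-\phi},\qquad|e^zF(z)|\le\Lambda\exp\Big(\frac{|z|^2}{2t}+\frac t2\Big),\qquad\Lambda=C\ell^4e^{s-\phi}.$$

Expand $e^zF(z)=\sum_ka_kz^k/k!$. Set $H(k)=\mathrm{Re}\,a_k$ for $k\le\ell^2$ and $H(k)=0$ otherwise, so that $H(0)=1$. For $1\le k\le\ell^2$, Cauchy's estimate at radius $\sqrt{kt}\le R-1$ yields
$$|a_k|^2q_t(k)\le\Lambda^2\,k!\,(e/k)^k\le e\sqrt k\,\Lambda^2.$$
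Also $|a_0|^2q_t(0)\le\Lambda^2$. Summing over $k$ gives $(\mathbb E_tH^2)^{1/2}\le\ell^Ce^{s-\phi}$.

Cauchy's estimate at radius $2t$ gives
$$\sum_{k>\ell^2}|a_k|q_t(k)\le\Lambda e^{3t/2}2^{1-\ell^2}\le e^{-\phi}.$$
Since $F(t)=\sum_ka_kq_t(k)$, it follows that $|\mathbb E_tH|\le\ell^Ce^{-\phi}$. ∎

**Lemma 3 (Bernoulli counts).** *Let $N$ be a sum of independent Bernoulli variables with success probabilities at most $d/(\rho n)$, and let $t=\mathbb EN$. Suppose that $b\in[d/2,d]$, $\tau\in[b,\kappa b]$ and $|t-\tau|\le d\ell/\sqrt n$. If $d\le\ell$ and $0\le s\le L$, then*
$$\Big|\mathbb Eh_s(N)-\frac b\tau\Big|\le\frac{C|t-\tau|}d+\frac C{\sqrt n}+\ell^Ce^{-\phi_b(s)},\qquad\{\mathbb Eh_s(N)^2\}^{1/2}\le C+\ell^Ce^{s-\phi_b(s)}.$$
*If $d>\ell$, both bounds hold without their last terms.*

*Proof.* Let $a_j$ be the success probabilities, so $\sum_ja_j^2\le td/(\rho n)$. For $0\le y\le1$,
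$$e^{-ty}\Big(1-y^2\sum_ja_j^2\Big)\le\mathbb E(1-y)^N\le e^{-ty}.$$
Integrate over $y$, and note that the derivative of $(1-e^{-t})/t$ is at most $t^{-2}$ in absolute value. This gives
$$\mathbb E\frac b{N+1}=\frac b\tau(1-e^{-\tau})+O\Big(\frac{|t-\tau|}d+\frac1n\Big).\tag{7}$$
Likewise, $\mathbb E(N+1)^{-2}\le2\int_0^1y\,\mathbb E(1-y)^N\,dy\le2/t^2$. When $d>\ell$ we have $e^{-\tau}\le n^{-1/2}$, so this case is proved.

Now let $d\le\ell$ and $r(k)=H_s(k+1)/(k+1)$. Then
$$\mathbb E_\tau r=\frac{\mathbb E_\tau H_s-e^{-\tau}}\tau,\qquad\mathbb E_\tau r^2\le\frac{\mathbb E_\tau H_s^2}\tau.\tag{8}$$
To transfer these formulas to $N$, let $e_k$ denote the $k$th elementary symmetric polynomial. We have
$$\mathbb P(N=k)=\prod_j(1-a_j)\cdot e_k\Big(\Big(\frac{a_j}{1-a_j}\Big)_j\Big),\qquad1-\binom k2\frac{\sum_ja_j^2}{t^2}\le\frac{k!\,e_k((a_j)_j)}{t^k}\le1.$$
For $k\le\ell^2$, it follows that
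$$\mathbb P(N=k)=q_t(k)\{1+O(\ell^4/n)\}=q_\tau(k)\{1+O(\ell^3/\sqrt n)\}.$$
The function $r$ is supported in this range. Therefore $\mathbb Er(N)^2\le2\mathbb E_\tau r^2$, and Lemma 2 gives
$$|\mathbb Er(N)-\mathbb E_\tau r|\le\ell^Cn^{-1/2}e^{s-\phi_b(s)}\le e\,\ell^Ce^{-\phi_b(s)}.$$
Since $h_s(k)=b/(k+1)-br(k)$, the claims follow from (7), (8) and Lemma 2. The terms $e^{-\tau}$ cancel. ∎

## Appendix C. Proofs of the upper bounds

By Proposition 1, the output of Algorithm 1 satisfies
$$\|\hat\beta-\beta\|\le C\min\Big\{1,\ \max_k\|\hat\Gamma_k-\Gamma_k\|+\frac1n\Big\}.\tag{9}$$
Lemma 1 gives $\mathbb E\|\hat\Gamma_0-\Gamma_0\|\le Cn^{-1/2}$, so consider $k\ge1$.

Let $\xi_i=1\{i\in U\}$. Define $\bar\Gamma_k$ by restricting (2) to distinct nodes of $U$ and multiplying by $\eta^{-k-1}$. Apply Lemma 1 on the full node set, with $B=P$ and with a factor $\xi_i/\eta$ in each weight. It gives
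$$\mathbb E\|\bar\Gamma_k-\Gamma_k\|\le C\eta^{-(k+1)/2}n^{-1/2}.\tag{10}$$

Put $t_i=\sum_{j\notin U}P_{ij}$ and $\tau_i=(1-\eta)D_i$. Then $\tau_i\in[b,\kappa b]$ and $b/\tau_i=d/D_i$. Since $t_i-\tau_i=\sum_jP_{ij}(\eta-\xi_j)$, we have $\mathbb E|t_i-\tau_i|\le Cd/\sqrt n$. By Hoeffding's inequality, the event
$$\mathcal E=\Big\{\max_i|t_i-\tau_i|\le d\ell/\sqrt n\Big\}$$
has probability at least $1-1/n$. By (9), its complement contributes $O(1/n)$ to the risk.

Condition on a set $U$ for which $\mathcal E$ holds. The counts $N_i$, the edges inside $U$ and the responses are then mutually independent. Thus Lemma 1 applies to $T_k$, and Lemma 3 applies to each $N_i$.

*Proof of the upper bound in Theorem 2(iii).* Use the single-level version, with a constant $\eta$ such that $b\ge(c_*+\varepsilon/2)\ell$. Proposition 2 gives $\phi_b(L)\ge(1/2+\varepsilon')\ell$ for some $\varepsilon'>0$.

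By Lemma 3, each $h_L(N_i)$ has bounded second moment, and its mean is
$$d/D_i+O\big(|t_i-\tau_i|/d+n^{-1/2}\big).$$
Each entry of $\hat\Gamma_k$ therefore has conditional variance $O(1/n)$. Replacing the weights one at a time gives
$$\|\mathbb E(\hat\Gamma_k\mid U)-\bar\Gamma_k\|\le\frac{C_\varepsilon}n\sum_i\Big(\frac{|t_i-\tau_i|}d+\frac1{\sqrt n}\Big).$$
The right-hand side has expectation $O(n^{-1/2})$. Conclude by (9) and (10). ∎

*Proof of the upper bound in Theorem 1.* The preceding proof covers $d>\ell$. For $d\le\ell$, use the multilevel version with $\eta=1/\ell$. Define
$$\varphi(s)=\min\{\phi_b(s),\ell/2\},\qquad J(s)=\max\{s-\varphi(s),0\}.$$
The function $\varphi$ is nonnegative, nondecreasing, concave and $1$-Lipschitz, and in particular subadditive. The function $J$ is nondecreasing and convex with $J(0)=0$, and in particular superadditive. For integers $0\le s\le L$, Lemma 3 gives
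$$|\mathbb Eh_s(N_i)-d/D_i|\le\ell^Ce^{-\varphi(s)},\qquad\{\mathbb E\Delta_s(N_i)^2\}^{1/2}\le\ell^Ce^{J(s)}.$$
Hence $|\mathbb E\Delta_0(N_i)|\le\ell^C$, and $|\mathbb E\Delta_s(N_i)|\le\ell^Ce^{-\varphi(s)}$ for $s\ge1$.

**Bounding the variance.** There are at most $\ell^C$ terms in $\hat\Gamma_k$. By Lemma 1, each entry of each term has conditional standard deviation at most
$$\ell^Cn^{-1/2}\exp\Big\{\sum_jJ(s_j)\Big\}\le\ell^Cn^{-1/2}e^{J(L)}\le e\,\ell^Ce^{-\varphi(L)}.$$

**Bounding the bias.** Fix a path. Summing $\prod_j\mathbb E\Delta_{s_j}(N_{i_j})$ over all $0\le s_j\le L$ gives $\prod_j\mathbb Eh_L(N_{i_j})$. This is within $\ell^Ce^{-\varphi(L)}$ of $\prod_jd/D_{i_j}$. The estimator omits the terms with $\sum_js_j>L$. Each of these has absolute value at most
$$\ell^C\exp\Big\{-\sum_{j:s_j\ge1}\varphi(s_j)\Big\}\le\ell^Ce^{-\varphi(L)}.$$
Summing over paths gives $\|\mathbb E(\hat\Gamma_k\mid U)-\bar\Gamma_k\|\le\ell^Ce^{-\varphi(L)}$.

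Finally, $\phi_b(L)\ge(1-1/\ell)\phi_d(\ell/2)$, so $e^{-\varphi(L)}\le e\,(n^{-1/2}+\psi_n)$. Conclude by (9) and (10). ∎

*Proof of Proposition 3.* In each case we use the minimum-distance step of Algorithm 1 over the relevant class. It suffices to find moments that are estimable at rate $n^{-1/2}$ and of which $\beta$ is a Lipschitz function.

**Part (i).** Use all moments $\langle f,f'\rangle$ and $\langle f,Mf'\rangle$, where $f,f'$ are columns of $(\mathbf 1,X,\mu)$. They are sums over single edges. Lemma 1 applies after estimating $\mu_i$ by $Y_i$ and $\mu_i^2$ by $Y_i^2-\sigma^2$.

Center the columns of $V$ with respect to $\langle\cdot,\cdot\rangle$. Let $G_0$ and $G_1$ be the matrices of the two bilinear forms on the centered columns. They are Lipschitz in the moments, since $\langle\mathbf 1,\mathbf 1\rangle\ge1$.

Put $\theta=(-\beta^T,1)^T$ and $\Omega=\lambda_2G_0-G_1$. The centered effect is an eigenvector for $\lambda_2$, the largest eigenvalue on the orthogonal complement of $\mathbf 1$. Hence
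$$\Omega\succeq0,\qquad\Omega\theta=0,\qquad\theta^TG_0\theta\ge\rho^2.$$
By Assumptions 2 and 3, the upper left $p\times p$ block of $\Omega$ is at least $\rho^3I$.

Suppose that a second model has moments within $r$ of these. Then
$$0\le\theta^T\Omega'\theta\le(\lambda_2'-\lambda_2)\theta^TG_0\theta+Cr.$$
This and the symmetric inequality give $|\lambda_2-\lambda_2'|\le Cr$. Thus $\|\Omega(\theta'-\theta)\|=\|(\Omega-\Omega')\theta'\|\le Cr$. The first $p$ coordinates yield $\|\beta-\beta'\|\le Cr$.

**Part (ii).** Use the known weights $d/D_i$ in (2), and apply Lemma 1 and Proposition 1.

**Part (iii).** The proof of Proposition 1 applies to $\Gamma_k=n^{-1}X^T\{(P-D)/d\}^kV$, with the inner product $f^Tf'/n$. Expand the power and write each factor $D_i$ as $\sum_jP_{ij}$, which attaches a leaf to the path. Every entry of $\Gamma_k$ becomes a signed sum of $2^k$ tree sums with $k$ edges, each at most linear in $\mu$. Lemma 1 applies. ∎

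## Appendix D. Proof of the lower bound

Constants in this appendix do not depend on $\rho$. Put
$$w(k)=\max_{d\le t\le\kappa d}q_t(k),\qquad r_n=c_1\psi_n/\ell,$$
where $c_1$ is a sufficiently small constant.

**Lemma 4 (A nearly invisible signed measure).** *If $d\le\ell$ and $r_n\ge n^{-1/2}$, there is a signed measure $\nu$ on $[d,\kappa d]$, with total variation norm $\|\nu\|\le1$, such that*
$$\int\frac{\nu(dt)}t=r_n,\qquad\sum_{k\ge0}\frac{\nu_k^2}{w(k)}\le\frac1n,\qquad\text{where }\nu_k=\int q_t(k)\,\nu(dt).$$

*Proof.* For a finitely supported real sequence $h$, write
$$\|h\|_w^2=\sum_kh(k)^2w(k),\qquad f_h(z)=e^{-z}\sum_kh(k)z^k/k!.$$
We claim that no such $h$ satisfies both $\|h\|_w\le\sqrt n\,r_n$ and $|f_h(t)-1/t|\le r_n$ on $[d,\kappa d]$.

Suppose that one does. For each $t$ in this interval, Cauchy–Schwarz with weights $q_t(k)$ gives
$$|e^zf_h(z)|\le\|h\|_w\exp\{t/2+|z|^2/(2t)\}.$$
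Minimizing over $t$ gives $|f_h|\le\sqrt n\,r_ne^{Q_d}$. Also $|z|\le\kappa d+\sqrt{2\kappa dQ_d(z)}$, so $1+|z|\le C\ell e^{Q_d(z)/\ell}$. Since $\sqrt n\,r_n\ge1$, the entire function $F(z)=1-zf_h(z)$ satisfies
$$|F|\le C_1\ell r_n\ \text{ on }[d,\kappa d],\qquad|F|\le C_1\ell r_n\,e^{\ell/2+(1+1/\ell)Q_d}\ \text{ on }\mathbb C,$$
where $C_1$ depends only on $\kappa$.

Hence $(1+1/\ell)^{-1}\log\{|F|/(C_1\ell r_n)\}$ is $(d,\ell/2)$-admissible. Now $F(0)=1$ and $\phi_d(\ell/2)\le(\ell+d)/2\le\ell$. Therefore
$$-\log(C_1\ell r_n)\le\phi_d(\ell/2)+1,$$
which is false if $c_1<1/(eC_1)$. This proves the claim.

The function $1/t$ thus lies outside the open convex set
$$\{f_h+f:\ \|h\|_w\le\sqrt n\,r_n,\ \|f\|_\infty<r_n\}\subset C[d,\kappa d].$$
The Hahn–Banach and Riesz theorems give a signed measure $\nu$ with $\|\nu\|=1$ and
$$\int\frac{\nu(dt)}t\ge r_n+\sqrt n\,r_n\Big(\sum_k\frac{\nu_k^2}{w(k)}\Big)^{1/2}.$$
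Multiply $\nu$ by $r_n/\int t^{-1}\nu(dt)\le1$. ∎

*Proof of the lower bound in Theorem 1.*

**Step 1: two priors on block models.** Let $\pi$ be a probability measure on $[d,\kappa d]$ with mean $\bar t$, and let $\delta$ be a function on this interval with $|\delta|\le1/2$. Both are chosen later. Put
$$m=K+p-2,\qquad\gamma=1/(2K),\qquad\bar D=(1+\kappa)d/2.$$
Divide the nodes into a core of size $n_1$ and a periphery of size $n_2$. Choose the sizes so that $2^m$ divides $n_1$ and $n_2\bar t/(n_1\bar D)=1/2+O(1/n)$. Both are of order $n$.

Split the core into $2^m$ equal blocks indexed by $\{-1,1\}^m$. Let $f_1,\dots,f_m$ be the coordinate signs, extended by zero to the periphery. The design is $X=(f_1,f_K,\dots,f_m)$, which is just $f_1$ when $p=1$. For core nodes $i,j$, set
$$P_{ij}=\frac{\bar D}{n_1}\Big[\frac12+\gamma\Big\{f_1(i)f_1(j)+f_1(i)f_2(j)+f_2(i)f_1(j)+\sum_{a=3}^{K-1}f_a(i)f_a(j)\Big\}\Big].$$
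The braces contain $K$ signs, so $0\le P_{ij}\le\bar D/n_1$.

Under the prior indexed by $\pm$, each peripheral node $v$ independently draws a degree $t_v\sim\pi$ and then a label $\zeta_v\in\{-1,0,1\}$, with
$$\mathbb P_\pm(\zeta_v=1\mid t_v)=\mathbb P_\pm(\zeta_v=-1\mid t_v)=\frac{1\pm\delta(t_v)}4.$$
There are no edges within the periphery. For $j$ in the core, set
$$P_{vj}=P_{jv}=t_v\{1+\zeta_vf_2(j)\}/n_1.$$
Then $D_v=t_v$. This is a degree-corrected block model with $2^m+3$ blocks. Nodes labeled $0$ link to both halves of the core defined by $f_2$, and the others link to only one half.

**Step 2: the spectrum at the expected block weights.** For $a\in\{-1,0,1\}$, let
$$y_a=\frac1{n_1\bar D}\sum_{v:\zeta_v=a}t_v.$$
A core node has degree $D_j=\bar D[1/2+\sum_ay_a\{1+af_2(j)\}]$. The range of $M$ lies in the space of block-constant vectors. Its restriction to this space is a matrix $\mathsf M(y)$ of fixed dimension, which is smooth in $y$ and does not otherwise depend on $n$ or $d$. All remaining eigenvalues of $M$ are zero.

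Write $y(B)=(B/2,\,1/2-B,\,B/2)$. Under the two priors,
$$\mathbb E_\pm y=y(B_\pm)+O(1/n),\qquad B_\pm=\frac14\Big(1\pm\frac1{\bar t}\int t\,\delta(t)\,\pi(dt)\Big)\in\Big[\frac18,\frac38\Big].\tag{11}$$
Let $1_c$ and $1_p$ indicate the core and the periphery, and extend $\zeta$ by zero to the core. At $y=y(B)$, direct calculation gives
$$\mathsf M1_c=\tfrac121_c+1_p,\qquad\mathsf M1_p=\tfrac121_c,\qquad\mathsf Mf_a=\gamma f_a\quad(3\le a\le K-1),$$
$$\mathsf Mf_1=\gamma f_1+\gamma f_2,\qquad\mathsf Mf_2=\gamma f_1+\zeta,\qquad\mathsf M\zeta=Bf_2.$$
The matrix annihilates $f_K,\dots,f_m$, every product of two or more distinct $f_a$, and $\zeta^2-2B1_p$. This accounts for all $2^m+3$ dimensions.

The eigenvalues on $\mathrm{span}(1_c,1_p)$ are $1$ and $-1/2$. On $\mathrm{span}(f_1,f_2,\zeta)$, the characteristic polynomial is
$$(\lambda-\gamma)(\lambda^2-B)-\gamma^2\lambda.$$
Since $\gamma\le1/6$, its signs at $-1,0,\gamma/2,\gamma$ are $-,+,+,-$. It has one root $\lambda(B)\in(-1,0)$ and two distinct roots above $\gamma/2$. So $\mathsf M(y(B))$ has exactly $K$ eigenvalues above $\gamma/2$, and all its other eigenvalues are nonpositive.

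For a small constant $c_0>0$, define
$$\mu_0=c_0\gamma(f_1+f_2),\qquad\beta_\pm=(c_0\lambda(B_\pm),0,\dots,0)^T.$$
Then
$$\alpha_\pm:=\mu_0-X\beta_\pm=c_0\{\mathsf M(y(B_\pm))-\lambda(B_\pm)I\}f_1$$
lies in the leading $K$-dimensional eigenspace of $\mathsf M(y(B_\pm))$.

The inverse of $B\mapsto\lambda(B)$ is $B=\lambda^2-\gamma^2\lambda/(\lambda-\gamma)$. Its derivative is at most $2$ in absolute value on $[-1,0]$. Hence
$$\|\beta_+-\beta_-\|\ge c_0|B_+-B_-|/2.\tag{12}$$

**Step 3: membership in $\Theta$.** By Chebyshev's inequality, the event $\mathcal G_\pm=\{\|y-y(B_\pm)\|\le C/\sqrt n\}$ has prior probability at least $0.99$. Work on this event. Core degrees are $\bar D\{1+O(n^{-1/2})\}$, every block has at least $cn$ nodes, and $\lambda_K-\lambda_{K+1}\ge\gamma/4$.

Let $\Pi(y)$ be the spectral projection of $\mathsf M(y)$ for its $K$ leading eigenvalues. Its contour integral formula shows that it is Lipschitz near the compact curve $\{y(B):1/8\le B\le3/8\}$. Set $\beta=\beta_\pm$ and $\alpha=\Pi(y)\alpha_\pm$. Then $\alpha\in S_K(M)$ exactly, and
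$$\|\alpha-\alpha_\pm\|_\infty\le Cc_0/\sqrt n,\qquad\|\mu-\mu_0\|\le Cc_0.\tag{13}$$
Choose $c_0$ so small that $N(\mu,\sigma^2I)$ and $N(\mu_0,\sigma^2I)$ are within $0.01$ in total variation.

It remains to check separation. At $y=y(B)$, the vectors $f_1,\mathsf Mf_1,\mathsf M^2f_1$ are linearly independent. Thus $(I-\Pi)f_1$ is a nonzero element of $\mathrm{span}(f_1,f_2,\zeta)$. Also $(I-\Pi)f_a=f_a$ for $a\ge K$. By compactness and continuity, $\|(I-\Pi(y))X\omega\|_\infty\ge c\|\omega\|$ on $\mathcal G_\pm$.

The map $I-\Pi(y)$ is bounded and annihilates $S_K(M)$, and all blocks have size at least $cn$. Therefore $\mathrm{dist}(X\omega,S_K(M))\ge c\sqrt n\|\omega\|$. Finally, $\alpha_\pm$ has mean zero and norm at least $c_0\gamma\sqrt{n_1}$. For sufficiently small $\rho$, the constructed parameters belong to $\Theta$ and have nondegenerate effects.

**Step 4: the term $n^{-1/2}$.** Take $\delta=0$, let $\pi$ be the point mass at $d$, and fix one parameter from Step 3. Changing its first coefficient by $cn^{-1/2}$ changes the law of the data by at most $1/3$ in total variation, for small $c$. Le Cam's two-point inequality gives error at least $cn^{-1/2}/2$ with probability at least $1/3$.

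This proves the lower bound when $r_n<n^{-1/2}$. That case includes $d>\ell$, since $\phi_d\ge d/2$. From now on, assume the conditions of Lemma 4.

**Step 5: choosing indistinguishable priors.** Let $\pi_0$ be uniform on the set consisting of $d$, $\kappa d$ and the integers between them. This set has at most $(\kappa+2)d$ points and contains a maximizer of $t\mapsto q_t(k)$ on $[d,\kappa d]$ for every $k$. With $\nu$ from Lemma 4 and a small $c_2\le1/4$, take
$$\pi=\frac{\pi_0}2+\frac{|\nu|}{2\|\nu\|},\qquad\delta(t)=\frac{c_2\sqrt d}{t^2}\,\frac{\mathrm d\nu}{\mathrm d\pi}(t).$$
Then $|\delta|\le1/2$ and $\int t\delta\,\mathrm d\pi=c_2\sqrt d\,r_n$. By (11) and (12),
$$\|\beta_+-\beta_-\|\ge cr_n/\sqrt d\ge c\,\ell^{-3/2}\psi_n.\tag{14}$$

We compare the laws of $A$ under the unconditioned priors. The core edges have the same law under both and are independent of everything else. For each peripheral node, its numbers of neighbors in the $2^m$ core blocks form a sufficient statistic. Given $(t_v,\zeta_v)$, they are independent binomials with success probabilities $O(\ell/n)$.

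By Kontoyiannis, Harremoës and Johnson (2005, Theorem 1),
$$\mathrm{KL}\{\mathrm{Bin}(N,a)\,\|\,\mathrm{Poisson}(Na)\}\le a^2/(1-a).$$
By Pinsker's inequality, replacing all these counts by Poisson variables with the same means changes their joint law by $O(\ell/\sqrt n)$ in total variation.

After this replacement, the total count of node $v$ is $\mathrm{Poisson}(t_v)$. Given a total of $k$, let $\mathsf a_k$ be the law of its block counts when $\zeta_v=0$. Let $\mathsf b_k$ be the average of the laws for $\zeta_v=1$ and $\zeta_v=-1$. Neither depends on $t_v$, and $\mathsf a_k=\mathsf b_k$ for $k\le1$. The law of the counts of one node is
$$\mathsf P_\pm=\sum_k\Big(\bar q_k\,\frac{\mathsf a_k+\mathsf b_k}2\pm\delta_k\,\frac{\mathsf b_k-\mathsf a_k}2\Big),\qquad\bar q_k=\int q_t(k)\,\pi(dt),\quad\delta_k=\int\delta(t)q_t(k)\,\pi(dt).$$
For $k\ge2$, the identity $q_t(k)=t^2q_t(k-2)/\{k(k-1)\}$ gives
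$$\delta_k=\frac{c_2\sqrt d\,\nu_{k-2}}{k(k-1)},\qquad\bar q_k\ge\frac{d\,w(k-2)}{2(\kappa+2)k(k-1)}.$$
With $\mathsf P_0=(\mathsf P_++\mathsf P_-)/2$, Lemma 4 now yields
$$\chi^2(\mathsf P_\pm\,\|\,\mathsf P_0)\le\sum_{k\ge2}\frac{\delta_k^2}{\bar q_k}\le\frac{(\kappa+2)c_2^2}n.$$
The peripheral nodes are independent. So for small $c_2$ and large $n$, the two laws of $A$ are within $0.1$ in total variation.

Finally, condition each prior on $\mathcal G_\pm$. By Step 3, the resulting law of $(A,Y)$ is within $0.02$ of the product of the unconditioned law of $A$ and $N(\mu_0,\sigma^2I)$. The two laws of $(A,Y)$ are therefore within $0.14$ of each other. Le Cam's inequality and (14), together with Step 4, complete the proof. ∎

*Proof of Theorem 2.* Parts (i) and (ii) follow from Theorem 1 and Proposition 2. In part (i), the powers of $\ell$ are negligible because $\ell/\log(\ell/d)\ge\ell/\log\ell\gg\log\ell$. Part (iii) combines Appendix C with the lower bound in Theorem 1. ∎

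## Appendix E. Extension to the symmetric normalization

*Proof of Theorem 3.* The matrix $D^{-1/2}PD^{-1/2}$ has the same eigenvalues as $M$, and its leading eigenspace is $D^{1/2}S_K(M)$.

**Lower bound.** In Step 3 of Appendix D, replace $\alpha$ by $(D/\bar D)^{1/2}\alpha$. On the core, $D_j/\bar D=1+O(n^{-1/2})$. On the periphery, $\alpha_\pm$ vanishes and $D_v/\bar D$ is bounded. Thus (13) still holds.

Since $X$ also vanishes on the periphery, $\|(D/\bar D)^{-1/2}X\omega-X\omega\|\le C\|\omega\|$. The matrix $D/\bar D$ is well conditioned, so separation is preserved. The law of $A$ is unchanged, and Steps 4 and 5 apply as before.

**Upper bound.** The proof of Proposition 1 applies with the inner product $f^Tf'/n$ and
$$\Gamma_k=n^{-1}X^T(D^{-1/2}PD^{-1/2})^kV.$$
Estimate $\Gamma_0$ by $n^{-1}X^T(X,Y)$. For $k\ge1$, expansion (2) gains a factor $(d/D_i)^{1/2}$ at each endpoint.

To estimate this factor, let $W=\sin^2\vartheta$ with $\vartheta$ uniform on $[0,\pi/2]$. For $y>0$,
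$$\mathbb E(Wy+1-W)^{-1}=y^{-1/2}.$$
For each $i\in U$, draw an independent copy $W_i$. Retain each edge counted by $N_i$ with probability $W_i$, and add an independent $\mathrm{Bin}(n,(1-W_i)b/n)$ variable. Call the result $\tilde N_i$.

Given $U$ and $W_i$, on the event $\mathcal E$, Lemma 3 applies to $\tilde N_i$ with
$$\tau=W_i\tau_i+(1-W_i)b\in[b,\kappa b],\qquad|t-\tau|\le|t_i-\tau_i|.$$
Averaging $b/\tau$ over $W_i$ gives $(b/\tau_i)^{1/2}=(d/D_i)^{1/2}$. So $h_s(\tilde N_i)$ estimates the endpoint factor with the bias and second moment bounds of Lemma 3. These variables are independent across nodes, and independent of the responses and the edges inside $U$. The proofs in Appendix C therefore apply with $k+1$ estimated weights on each path in place of $k-1$. ∎
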